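# The minimal number of nested Monte Carlo steps for upper bounds on Bermudan options with a regular exercise boundary

Claude

*Autonomous unpublished manuscript*

**Summary:** We ask how few nested Monte Carlo steps suffice to bound the price of a Bermudan option from above. Payoffs are bounded, the number of exercise dates is fixed, and the bound must be computed by simulation and be valid for every Markov process. Ordinary paths are not counted. We construct an estimate with $M$ nested steps in total that is an upper bound both in expectation and with confidence $1-\gamma$. If the exercise boundary is regular and the regression estimates are accurate enough, its error is at most $c(\log M)/M$ with probability tending to one. Here $c$ can be any number above $(\kappa/4)\log(1/\gamma)$, where $\kappa$ is an explicit functional of the boundary. For every regular process with atomless transitions and $\kappa>0$, no such confidence bound attains a smaller constant. If only the expectation has to be an upper bound, the optimal root mean square error for these processes is of order $1/M$. The assumptions hold for the Black–Scholes put with positive interest rate.

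*AMS 2020 subject classification:* Primary 91G60, 60G40; secondary 65C05, 62L10.

## 1 Introduction

Let $X_0=x_0,X_1,\dots,X_T$, $T\ge2$, be a Markov process in $\mathbb R^d$ with transition kernels $P=(P_0,\dots,P_{T-1})$, and let $f_t:\mathbb R^d\to[0,1]$ be the discounted payoffs. The price of the Bermudan option is
$$V_0=V_0(P)=\sup_\tau \mathbf E f_\tau(X_\tau),$$
where $\tau$ ranges over the stopping times with values in $\{1,\dots,T\}$. The continuation values $q_t$ and the value functions $v_t$ satisfy
$$v_T=f_T,\qquad q_t(x)=\int v_{t+1}(y)P_t(x,dy),\qquad v_t=\max\{f_t,q_t\}.$$
An optimal time to exercise after date $t$ is
$$\tau_t=\min\{s>t:\ s=T\text{ or }f_s(X_s)>q_s(X_s)\}.$$

Regression estimates of $q_t$ give a stopping rule and hence a lower bound on $V_0$. Upper bounds usually come from the dual method of Rogers (2002), Haugh and Kogan (2004) and Andersen and Broadie (2004). Its expensive part is nested simulation, that is, drawing additional successors of states already generated.

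Kohler, Krzyżak and Walk (2008) set out to reduce the number of these nested steps for general Markov processes. Their estimate is universally consistent and its expectation is an upper bound. In their experiment it needs nested steps on only a quarter of the evaluation paths. Broadie and Cao (2008) save sub-simulations on paths far from the exercise boundary. The multilevel method of Belomestny, Schoenmakers and Dickmann (2013) evaluates a dual bound to accuracy $\varepsilon$ at a cost of order $\varepsilon^{-2}$ up to logarithms. Belomestny, Häfner and Urusov (2018) approach this order by means of regression-based control variates. The preprint *Certifying the optimality of a stopping policy* counts trajectories rather than nested steps, and there too the exponent of $1/\varepsilon$ is two. Nested steps can be avoided when the driving Brownian motion is available (Belomestny, Bender and Schoenmakers (2009)), but we assume no such structure.

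We determine how far the reduction can go. Suppose that the exercise boundary is regular and the transitions are atomless. We show that asymptotically
$$\frac{\kappa}{4}\,\log\frac1\gamma\cdot\frac{\log(1/\varepsilon)}{\varepsilon}\tag{1.1}$$
nested steps are necessary and sufficient for a universally valid upper confidence bound to be $\varepsilon$-accurate with probability tending to one, provided that the constant $\kappa$ defined in (3.2) is positive. Up to the logarithm, (1.1) is the square root of the usual number of Monte Carlo paths. The lower bound holds for each individual process, for all adaptive allocations of the nested steps, and for any number of ordinary paths.

Several ingredients are known. The first condition in (3.1) is the margin condition used for lower estimates by Belomestny (2011). Identity (5.3) is a performance difference formula as in Kakade and Langford (2002), and the sample sizes in (2.3) follow Neyman's allocation. Broadie, Du and Moallemi (2011) allocate inner samples sequentially in risk estimation. Random walks that quickly discard uninteresting populations go back to Wald and were used for mixtures of coins by Chandrasekaran and Karp (2014) and Lee and Valiant (2021). Random perturbations on small cells are classical in testing (Ingster and Suslina (2003)).

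We add two ideas. The upper bound is read off from the *number of random walks that terminate* within the budget. For the lower bound, a perturbation of the whole future of a path is hidden in the fine digits of the state, where ordinary paths cannot detect it.

Section 2 describes the estimate and Section 3 states the results. Section 4 treats the put option, and Section 5 contains the proofs.

## 2 Definition of the estimate

We first specify the competing methods. An *estimate with $M$ nested steps* knows the payoffs and receives $n$ independent paths of the process, where $n$ is any finite number. We call these paths ordinary and regard them as a tree with root $x_0$. At most $M$ times, the estimate then selects a node of the current tree, say a state $x$ at date $t<T$, and attaches to it a new draw from $P_t(x,\cdot)$. The selections and the output $\hat V$ may depend measurably on everything seen so far and on independent randomization.

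Fix $\gamma\in(0,1/3]$. We consider two guarantees, each required for **all** Markov processes $Q$ in $\mathbb R^d$ starting at $x_0$:
$$\mathbf E_Q\hat V\ge V_0(Q),\tag{2.1}$$
$$\mathbf P_Q\{\hat V\ge V_0(Q)\}\ge1-\gamma .\tag{2.2}$$
The upper bound of Kohler, Krzyżak and Walk (2008) satisfies (2.1), and it satisfies (2.2) once a Hoeffding deviation term is added.

For $1\le t<T$ put
$$\sigma_t(x)^2=\operatorname{Var}\{v_{t+1}(X_{t+1})\mid X_t=x\}.$$
Let $\chi_t(x)=1$ if $f_t(x)>q_t(x)$ and $\chi_t(x)=-1$ otherwise. Define the margin by $m_t(x)=|f_t(x)-q_t(x)|$ if $f_t(x)>0$, and $m_t(x)=1$ if $f_t(x)=0$.

Our estimate uses functions $\hat q_t,\hat\sigma_t:\mathbb R^d\to[0,1]$ computed from a separate training sample of ordinary paths. Define $\hat v_t,\hat\tau_t,\hat\chi_t,\hat m_t$ as above, with $\hat q$ in place of $q$. The values of the estimated rule are
$$\bar q_t(x)=\mathbf E\{f_{\hat\tau_t}(X_{\hat\tau_t})\mid X_t=x\},\qquad \bar V_0=\mathbf Ef_{\hat\tau_0}(X_{\hat\tau_0}).$$
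Fix an integer $J\ge3T$ and put $\delta=1/J$.

**A nested sample.** Given $(t,x)$, simulate a sub-path $X'_t=x,X'_{t+1},\dots$ up to its time $\hat\tau_t$. For $t\le s<\hat\tau_t$, draw $n_s=\lceil J\hat\sigma_s(X'_s)\rceil+1$ further successors $X^{(i)}_{s+1}$ of $X'_s$. Set
$$Y=\hat q_t(x)+\sum_{s=t}^{\hat\tau_t-1}\Big(\frac1{n_s}\sum_{i=1}^{n_s}\hat v_{s+1}(X^{(i)}_{s+1})-\hat q_s(X'_s)\Big).\tag{2.3}$$
Replacing each average by $\hat v_{s+1}(X'_{s+1})$ preserves the expectation and makes the sum telescope. Hence $\mathbf EY=\bar q_t(x)$. Also $|Y-f_t(x)|\le T-1$, and $Y$ costs between $2$ and $T(J+2)$ nested steps.

**A round.** Take a fresh ordinary path and an independent date $t$, uniform on $\{1,\dots,T-1\}$. If $f_t(X_t)=0$, the round is complete. Otherwise put
$$\beta_t=\begin{cases}0,&t<\hat\tau_0,\\ \delta\,\hat m_t(X_t),&t=\hat\tau_0,\\ -\delta\,\hat m_{\hat\tau_0}(X_{\hat\tau_0})/T,&t>\hat\tau_0.\end{cases}$$
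With independent nested samples $Y_i$ at $(t,X_t)$ and independent fair signs $\omega_i$, let
$$Z_i=\hat\chi_t(X_t)\,(Y_i-f_t(X_t))+\beta_t+\delta\omega_i\qquad(i=0,1,\dots).$$
Draw $Z_0$. With probability $(Z_0^2+\delta^2)/(16TJ)$, which is at most $1/2$, set $\zeta=0$. Otherwise set $\zeta=\delta^3/8$. Then draw $Z_1,Z_2,\dots$ until
$$J+\sum_{i=1}^k(Z_i-\zeta)\le0 .$$
If this happens, the round is complete.

**The estimate.** Run independent rounds until $M$ nested steps have been spent or $M$ rounds are complete. Let $W$ be the number of complete rounds. Let $\bar V_{0,N}$ be the average of $f_{\hat\tau_0}(X_{\hat\tau_0})$ over $N$ further ordinary paths. With $\Gamma=8T(T-1)$ and $0<\gamma'<\gamma$, define
$$\hat V_M=\bar V_{0,N}+\sqrt{\frac{\log(1/\gamma')}{2N}}+\frac{\Gamma}{\max\{W,1\}}\log\frac1{\gamma-\gamma'} .\tag{2.4}$$
In asymptotic statements we take $\gamma'\to0$ and $\sqrt{\log(1/\gamma')/N}=o((\log M)/M)$, for example $\gamma'=\gamma/M$ and $N=M^2$.

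## 3 Main theorems

Put
$$\Sigma_t(x)=\mathbf E\Big\{\sum_{s=t}^{\tau_t-1}\sigma_s(X_s)\,\Big|\,X_t=x\Big\}\le \frac T2 .$$
Inside probabilities and expectations we write $m_t$ for $m_t(X_t)$, and likewise for other functions. We also write $\mathbf E\{U;A\}=\mathbf E\{U1_A\}$.

We call the process *regular* if there is a constant $c_1$ such that
$$\mathbf P\{m_t\le u\}\le c_1u,\qquad \mathbf P\{m_t\le u,\ m_s\le u'\}\le c_1uu'\tag{3.1}$$
for all $u,u'>0$ and all dates $t$ and $s\neq t$ in $\{1,\dots,T-1\}$, and if the limit
$$\kappa=\lim_{u\downarrow0}\frac1u\sum_{t=1}^{T-1}\mathbf E\{\Sigma_t^2;\ m_t\le u,\ \tau_0\ge t\}\tag{3.2}$$
exists.

**Theorem 1** *Let $\hat V_M$ be defined by (2.4).*

*(a) For every choice of $\hat q_t,\hat\sigma_t$, the estimate satisfies (2.1) and (2.2).*

*(b) For every Markov process, if $\int|\hat q_t-q_t|^2d\mathbf P_{X_t}\to0$ in probability for $1\le t<T$ as $M\to\infty$, then $\hat V_M\to V_0$ in probability.*

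*(c) Suppose that the process is regular and that, for $1\le t<T$,*
$$\int|\hat q_t-q_t|^2d\mathbf P_{X_t}=O_{\mathbf P}(M^{-3/2}),\qquad \int|\hat\sigma_t-\sigma_t|^2d\mathbf P_{X_t}=O_{\mathbf P}(M^{-1/2}).\tag{3.3}$$
*Then for every $c>\frac\kappa4\log\frac1\gamma$ and every sufficiently large fixed $J$,*
$$\mathbf P\Big\{|\hat V_M-V_0|\le c\,\frac{\log M}{M}\Big\}\to1\qquad(M\to\infty).$$

The next theorem is our main lower bound.

**Theorem 2** *Suppose that the process is regular with $\kappa>0$ and that all measures $P_t(x,\cdot)$ are atomless. For each $M$, let $\hat V_M$ be any estimate with $M$ nested steps that satisfies (2.2). Then for every $c\ge0$,*
$$\limsup_{M\to\infty}\mathbf P\Big\{\hat V_M\le V_0+c\,\frac{\log M}{M}\Big\}\le\gamma\exp(4c/\kappa).$$

The right-hand side is below one exactly when $c<\frac\kappa4\log\frac1\gamma$. Thus the constant in Theorem 1 is optimal, and solving $c(\log M)/M=\varepsilon$ for $M$ gives (1.1).

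If only (2.1) is required, the logarithm disappears and nothing more can be gained.

**Theorem 3** *Let the process be as in Theorem 2. Every sequence of estimates $\hat V_M$ with $M$ nested steps satisfying (2.1) has*
$$\liminf_{M\to\infty}M^2\,\mathbf E(\hat V_M-V_0)^2>0 .$$
*Conversely, with sufficiently accurate estimates of the $q_t$, there is such a sequence with $\mathbf E(\hat V_M-V_0)^2=O(M^{-2})$.*

**Remark 1.** For $N=M^2$, the squared errors in (3.3) are of order $N^{-3/4}$ and $N^{-1/4}$, both slower than the parametric rate. Any consistent estimates satisfy (3.3) if the training sample is large enough. The size required depends on the process.

**Remark 2.** In the lower bounds the estimate may be tailored to $P$, and it may use the true $q_t$ and $\sigma_t$. What matters is that it remains valid for other Markov processes, including very rough ones. The bounds do not apply to methods whose validity rests on a known model structure.

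**Remark 3.** The results concern $M\to\infty$ with $T$ fixed. The lower order terms grow with $J$, and we make no claim about the efficiency of (2.4) for moderate $M$.

## 4 Application to the put option

Let $X_t$ be the logarithm of a Black–Scholes price. Its increments are independent and normal with mean $r-\varsigma^2/2$ and variance $\varsigma^2$, where $r,\varsigma>0$. Let $f_t(x)=e^{-rt}(1-e^x)^+$.

**Corollary 4** *This process satisfies the assumptions of Theorem 2. If $x_t^*$ is the exercise boundary at date $t$ and $\varphi_t$ is the density of $\mathbf P\{X_t\in\cdot\,,\tau_0\ge t\}$, then*
$$\kappa=2\sum_{t=1}^{T-1}\frac{\Sigma_t(x_t^*)^2\,\varphi_t(x_t^*)}{(q_t-f_t)'(x_t^*)}>0 .$$

**Proof.** We have $\mathbf Ee^{X_{t+1}-X_t}=e^r$. By backward induction, $q_t$ and $v_t$ are therefore convex functions of $e^x$ with slopes in $[-e^{-rt},0]$. The slope of $v_{t+1}$ tends to zero at infinity, so the slope of $q_t$ is strictly larger than $-e^{-rt}$. Moreover $q_t$ is smooth in $x$, being a Gaussian convolution.

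Hence $q_t-f_t$ has a positive derivative on $(-\infty,0)$. Its limits at the two ends are $e^{-r(t+1)}-e^{-rt}<0$ and $q_t(0)>0$, so it has exactly one zero $x_t^*$ there. For small $u$, the set $\{m_t\le u\}$ is an interval around $x_t^*$ of length $(2+o(1))u/(q_t-f_t)'(x_t^*)$.

Since $X_t$ and $(X_s,X_t)$ have bounded densities, (3.1) follows. Gaussian convolution also makes $\sigma_t$, $\Sigma_t$ and $\varphi_t$ continuous and positive, which gives the formula for $\kappa$. $\square$

## 5 Proofs

Constants $C$ and constants in $O(\cdot)$ may depend on $J$, but not on $M$. Constants $C_0$ depend only on $T$ and $c_1$.

### 5.1 Auxiliary results

For bounded $U\ge0$ and $H(u)=\mathbf E\{U;m_t\le u\}$, integration by parts gives
$$\mathbf E\{U/m_t;\ u_1<m_t\le u_2\}=\frac{H(u_2)}{u_2}-\frac{H(u_1)}{u_1}+\int_{u_1}^{u_2}\frac{H(u)}{u^2}du .$$
For a regular process it follows that, when $u_2\le1$ and $u_2/u_1\to\infty$,
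$$\sum_{t=1}^{T-1}\mathbf E\{\Sigma_t^2/m_t;\ u_1<m_t\le u_2,\ \tau_0\ge t\}=(\kappa+o(1))\log\frac{u_2}{u_1}.\tag{5.1}$$
Integrating the bounds (3.1) similarly, we get for $s\ne t$ and $u\le1$
$$\begin{gathered}\mathbf E\{m_t^{-1};m_t>u\}\le c_1\log\frac eu,\qquad \mathbf E\{m_t^{-1};m_t>u,\ m_s\le u'\}\le c_1u'\log\frac eu,\\ \mathbf E\{m_t^{-3};m_t>u\}\le C_0u^{-2},\qquad \mathbf E(m_sm_t)^{-1/2}\le C_0 .\end{gathered}\tag{5.2}$$

**Lemma 5** *Let $U,U_1,U_2,\dots$ be i.i.d. with $|U|\le T$, mean $\mu$ and variance at least $\delta^2$. Let $S_k=J+U_1+\dots+U_k$ and $\nu=\inf\{k:S_k\le0\}$.*

*(a) If $\mu>0$, then $\mathbf P\{\nu=\infty\}\ge 2\mu J/(\mathbf EU^2+4\mu J)$.*

*(b) If $\mu<0$, then $\mathbf E\nu\le(J+T)/|\mu|$ and $\mathbf E\nu^2\le C|\mu|^{-3}$.*

*(c) In all cases, $\mathbf E\min\{\nu,M\}\le C(\sqrt M+M\mu^+)$.*

*Here $C$ depends only on $J$ and $T$.*

**Proof.** (a) Let $\theta=2\mu/(\mathbf EU^2+2\mu T)$. Since $e^{\theta T}\le1/(1-\theta T)$,
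$$\mathbf Ee^{-\theta U}\le1-\theta\mu+\tfrac12\theta^2e^{\theta T}\mathbf EU^2\le1 .$$
The maximal inequality for nonnegative supermartingales gives $\mathbf P\{\nu<\infty\}\le e^{-\theta J}\le1/(1+\theta J)$. The claim follows because $T\le J$.

(b) Wald's identity gives $-T\le \mathbf ES_{\nu\wedge k}=J-|\mu|\mathbf E(\nu\wedge k)$, and so the first bound. For the second, combine $|\mu|\nu\le J+T+|S_\nu-J-\mu\nu|$ with Wald's second identity, which yields $\mathbf E(S_\nu-J-\mu\nu)^2\le T^2\mathbf E\nu$.

(c) By (b) we may assume $\mu\ge-M^{-1/2}$. Let $h=\delta^2/(2\max\{\mu,M^{-1/2}\})$, so that $h|\mu|\le\delta^2/2$. It suffices to prove the bound $C(h+M/h)$, which is trivial if $h\le J$.

Otherwise let $\nu'$ be the exit time of $S_k$ from $(0,h)$. The function $\psi(y)=(y+T)(h+T-y)$ is nonnegative on $[-T,h+T]$, and for $0<y<h$,
$$\mathbf E\psi(y+U)-\psi(y)=(h-2y)\mu-\mathbf EU^2\le-\delta^2/2 .$$
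Optional stopping gives $\mathbf E\nu'\le2\psi(J)/\delta^2\le Ch$. By Wald's identity,
$$h\,\mathbf P\{S_{\nu'}\ge h\}\le T+J+\mu\mathbf E\nu'\le C.$$
Finally, $\mathbf E\min\{\nu,M\}\le\mathbf E\nu'+M\,\mathbf P\{S_{\nu'}\ge h\}$. $\square$

### 5.2 Proof of Theorem 1

We condition on the training sample. Our bounds depend on it only through the integrals in (3.3), so we may treat the assumptions on these integrals as deterministic. Put
$$A_t=\hat\chi_t(\bar q_t-f_t),\qquad \mu_t=A_t+\beta_t .$$
Given the path and the date of a round, $\mu_t$ is the mean of $Z_i$. Lemma 5 applies to $Z_i-\zeta$ for both values of $\zeta$. Note that $\mu_t\le0$ if $f_t=0$.

*Step 1: the loss of the estimated rule.* Let $\bar v_t=f_t$ if $t=T$ or $\hat\chi_t=1$, and $\bar v_t=\bar q_t$ otherwise. Then $\bar q_t=\mathbf E\{\bar v_{t+1}\mid X_t\}$ and $\bar V_0=\mathbf E\bar v_1$. Optional stopping at $\tau_0$ yields
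$$V_0-\bar V_0=\mathbf E\Big\{\sum_{1\le t<\tau_0}(\bar q_t-\bar v_t)+f_{\tau_0}-\bar v_{\tau_0}\Big\}=\mathbf E\sum_{t\in D}A_t .\tag{5.3}$$
Here $D$ consists of the dates $t<\tau_0$ with $\hat\chi_t=1$, together with $\tau_0$ if $\tau_0<T$ and $\hat\chi_{\tau_0}=-1$.

If $D$ contains a date after $\hat\tau_0$, then $\hat\tau_0<\tau_0$, so $D$ also contains $\hat\tau_0$. Therefore $\sum_{t\in D}\beta_t\ge0$, and
$$0\le V_0-\bar V_0\le\sum_{t=1}^{T-1}\mathbf E\mu_t^+ .\tag{5.4}$$

*Step 2: proof of (a).* We claim that, without a budget limit, a round with mean $\mu_t>0$ never ends with probability at least $\mu_t/(8T)$.

If $\mu_t\le\delta^3/4$, then $4\mu_tJ\le\delta^2$. By Lemma 5(a), the case $\zeta=0$ contributes at least
$$\frac{\mathbf EZ_0^2+\delta^2}{16TJ}\cdot\frac{2\mu_tJ}{\mathbf EZ_0^2+\delta^2}=\frac{\mu_t}{8T}.$$
If $\mu_t>\delta^3/4$, then with probability at least $1/2$ we have $\zeta=\delta^3/8$, and the drift is at least $\mu_t/2$. This contributes at least $\frac12\mu_tJ/(T^2+2\mu_tJ)\ge\mu_t/(6T)$, which proves the claim.

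By (5.4), each round is thus endless with probability at least $g=(V_0-\bar V_0)/\Gamma$, so $\mathbf P\{W\ge k\}\le(1-g)^k$. Suppose $g>0$; if $g=0$, the last term of (2.4) is not needed. Then $\mathbf E\max\{W,1\}\le1/g$, and Jensen's inequality gives
$$\mathbf E\{\Gamma/\max\{W,1\}\}\ge V_0-\bar V_0 .$$
Since $\ell=\log(1/(\gamma-\gamma'))\ge1$, this proves (2.1).

The last term of (2.4) is below $V_0-\bar V_0$ only if $W>\ell/g$, which has probability at most $e^{-\ell}=\gamma-\gamma'$. By Hoeffding's inequality, the sum of the first two terms is below $\bar V_0$ with probability at most $\gamma'$. This proves (2.2).

*Step 3: proof of (b).* Let $\Delta_t=|\hat q_t-q_t|$ and $\Delta_t'=\Delta_t1_{\{m_t\le\Delta_t\}}$. If $\hat\chi_t\ne\chi_t$, then $f_t>0$ and $m_t\le\Delta_t$. Hence $0\le v_t-\bar v_t\le\Delta_t'+q_t-\bar q_t$. Distinguishing the cases $\Delta_t<m_t$ and $\Delta_t\ge m_t$, and using $\beta_t\le\delta(m_t+\Delta_t)$, we also get $\mu_t^+\le2\Delta_t'+q_t-\bar q_t$. Backward induction gives
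$$\mathbf E(q_t-\bar q_t)\le R,\qquad \mathbf E\mu_t^+\le2R,\qquad\text{where } R=\sum_{s=1}^{T-1}\mathbf E\Delta_s' .\tag{5.5}$$

Let $K$ be the number of nested steps in a round whose walk is cut off after $M$ increments. Then $K\le C\min\{\nu,M\}$, where $\nu$ is the length of the walk. A round that is cut off costs more than $M$ steps. So, with independent copies $K_j$ of $K$,
$$\mathbf P\{W<w\}\le\mathbf P\{K_1+\dots+K_w>M\}\qquad(w\le M).\tag{5.6}$$
Under the assumption of (b), $R\to0$. Lemma 5(c) and (5.5) give $\mathbf EK=o(M)$, so $W\to\infty$ in probability by (5.6) and Markov's inequality. Also $\bar V_0\to V_0$ by (5.4). This proves (b).

*Step 4: variance and cost of a nested sample.* From now on assume the hypotheses of (c), and put $u=M^{-1/2}$. Then
$$\mathbf E\Delta_t'\le u\,\mathbf P\{m_t\le u\}+\mathbf E\Delta_t^2/u=O(1/M),$$
$$\mathbf P\{\hat\chi_t\ne\chi_t\}\le\mathbf P\{m_t\le u\}+\mathbf P\{\Delta_t>u\}=O(u).$$
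In particular $R=O(1/M)$.

Let $\mathrm{var}_t(x)$ and $\mathrm{cost}_t(x)$ be the variance and the expected number of nested steps of (2.3). We claim that
$$(\mathrm{var}_t+2\delta^2)\,\mathrm{cost}_t\le\Sigma_t^2+C_0\delta+r_t,\qquad r_t\ge0,\quad \mathbf Er_t(X_t)=O(u).\tag{5.7}$$

For the analysis, extend the sub-path to date $T$ and draw $J+1$ extra successors at each of its states, of which the first $n_s$ are used. Let $Y^*$ be given by (2.3) with the same draws, the same $n_s$ and the same $\hat\tau_t$, but with $q,v$ in place of $\hat q,\hat v$. If $x$ has the law of $X_t$, then every state drawn at date $s$ has the law of $X_s$. Thus $d_t(x)=\mathbf E\{(Y-Y^*)^2\mid x\}$ satisfies $\mathbf Ed_t(X_t)=O(M^{-3/2})$. Given the sub-path, the summands of $Y^*-q_t(x)$ are independent and centered, with variances $\sigma_s^2/n_s$.

Let $p_t(x)$ be the probability that $\hat\chi_s\ne\chi_s$ or $|\hat\sigma_s-\sigma_s|>\delta$ somewhere on the sub-path. Then $\mathbf Ep_t(X_t)=O(u)$. Outside this event, $\hat\tau_t=\tau_t$ and $J\sigma_s\le n_s\le J\sigma_s+3$. Consequently
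$$\mathrm{var}_t\le(1+\delta)(\delta\Sigma_t+Tp_t)+(1+J)d_t,\qquad \mathrm{cost}_t\le J\Sigma_t+4T+Cp_t .$$
All these functions are bounded, so the left side of (5.7) is at most
$$((1+\delta)\Sigma_t+2\delta)(\Sigma_t+4T\delta)+C(p_t+d_t).$$
This proves (5.7).

*Step 5: the cost of a round.* We show that
$$\mathbf EK\le\frac{\kappa+C_0\delta+o(1)}{4\Gamma}\log M,\qquad \mathbf EK^2=O(M).\tag{5.8}$$

Let $F$ be the event that, at some date $1\le s<T$ on the path of the round, $m_s\le Ju$ or $\Delta_s>u$ or $q_s-\bar q_s>u$. By (3.1), (3.3) and (5.5), $\mathbf P(F)=O(u)$. Lemma 5(c) gives
$$\mathbf E\{K;F\}\le C(\sqrt M\,\mathbf P(F)+MR)=O(1).$$
As $K\le CM$, also $\mathbf E\{K^2;F\}=O(M)$.

Outside $F$, both $\Delta_s$ and $q_s-\bar q_s$ are below $\delta m_s$ at all dates. Hence $\hat\chi_s=\chi_s$, $\hat\tau_0=\tau_0$ and $m_s/2\le\hat m_s\le2m_s$. Rounds with $f_t=0$ cost nothing. In the others,
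$$\mu_t\le-(1-3\delta)m_t\quad\text{and}\quad m_t>u .$$
Lemma 5(b) and (5.2) now give $\mathbf E\{K^2;F^c\}=O(M)$, which proves the second part of (5.8).

If moreover $t>\tau_0$, then
$$\mu_t\le-\tfrac12\big(m_t+\delta m_{\tau_0}/T\big)\le-\sqrt{\delta m_tm_{\tau_0}/T}.$$
By Lemma 5(b) and the last bound in (5.2), such rounds contribute $O(1)$ to $\mathbf EK$.

It remains to consider $t\le\tau_0$ outside $F$. The sample $Z_0$ costs $O(1)$. A walk with $\zeta=\delta^3/8$ has drift at most $-\delta^3/8$, so its expected cost is $O(1)$ as well. By Wald's identity and Lemma 5(b), the case $\zeta=0$ contributes, given the path and the date, at most
$$\frac{\mathrm{var}_t+2\delta^2+\mu_t^2}{16TJ}\cdot\frac{J+T}{|\mu_t|}\,\mathrm{cost}_t\le C+\frac{1+T\delta}{16T(1-3\delta)}\cdot\frac{\Sigma_t^2+C_0\delta+r_t}{m_t}.$$
Here $\mathbf E\{r_t/m_t;m_t>u\}=O(1)$. Average over $t$, use $16T(T-1)=2\Gamma$, and apply (5.1) and (5.2) with $\log(1/u)=\frac12\log M$. This gives the first part of (5.8).

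*Step 6: proof of (c).* Choose $\kappa<\kappa_1<\kappa_2<4c/\log(1/\gamma)$, and take $J$ so large that $\kappa+C_0\delta<\kappa_1$. Let $w=\lfloor4\Gamma M/(\kappa_2\log M)\rfloor$. For large $M$ we have $w\le M$ and $w\,\mathbf EK\le M\kappa_1/\kappa_2$. By (5.6), (5.8) and Chebyshev's inequality,
$$\mathbf P\{W<w\}\le\frac{w\,\mathbf EK^2}{(1-\kappa_1/\kappa_2)^2M^2}=O(1/\log M).$$
On $\{W\ge w\}$, the last term of (2.4) is at most $(\frac{\kappa_2}4\log\frac1\gamma+o(1))(\log M)/M$. By (5.4) and (5.5), $V_0-\bar V_0=O(1/M)$. By the choice of $N$ and $\gamma'$, the first two terms of (2.4) therefore sum to $V_0+o_{\mathbf P}((\log M)/M)$. $\square$

### 5.3 Hiding labels in the state

In the rest of Section 5 the kernels $P_t(x,\cdot)$ are atomless, and $\mathbf P,\mathbf E$ refer to the process $P$.

Let $\mathcal L_0,\dots,\mathcal L_T$ be finite sets, with $\mathcal L_0$ a single point. A *labelled chain* is a Markov chain $(X_t,L_t)$ in $\mathbb R^d\times\mathcal L_t$ with transitions
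$$\rho_t(x,l;y,l')\,P_t(x,dy),$$
where $\rho_t\ge0$ is bounded and $\int\sum_{l'}\rho_t(x,l;y,l')P_t(x,dy)=1$. Let $\tilde V$ be the price of the option in this chain when the holder sees the labels.

Consider an estimate, which we may assume makes exactly $M$ nested steps. For the tree it generates put
$$\Lambda=\sum_{\text{labellings of the nodes}}\ \prod_{\text{edges}}\rho_t(x,l;y,l'),$$
where the edge leads from $(x,l)$ at date $t$ to $(y,l')$.

**Lemma 6** *If $\hat V$ satisfies (2.2), then $\mathbf E\{\Lambda;\hat V<\tilde V\}\le\gamma$. If $\hat V$ satisfies (2.1) and $\mathbf E|\hat V|<\infty$, then $\mathbf E\{\Lambda(\hat V-V_0)\}\ge\tilde V-V_0$.*

**Proof.** Partition $\mathbb R^d$ into half-open cubes of side $2^{-k}$. For each $t$, give the cubes independent uniform labels from $\mathcal L_t$, independently over $t$. Let $\xi_t(x)$ be the label of the cube containing $x$. Put
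$$g_t(x,y)=|\mathcal L_{t+1}|\,\rho_t(x,\xi_t(x);y,\xi_{t+1}(y)),\qquad D_t(x)=\int g_t(x,y)P_t(x,dy).$$
Let $Q_t^\xi(x,dy)=g_t(x,y)P_t(x,dy)/D_t(x)$ if $D_t(x)\ge1/2$, and $Q^\xi_t(x,\cdot)=P_t(x,\cdot)$ otherwise. For every realization of $\xi$, this is an ordinary Markov process in $\mathbb R^d$.

Given $\xi_t$, the variable $D_t(x)$ is a sum of independent contributions from the cubes. Its mean is one, and its variance is at most a constant times $\sum_{\text{cubes}}P_t(x,\text{cube})^2$. This sum is the probability that two independent draws share a cube, so it tends to zero as $k\to\infty$. Thus $D_t(x)\to1$ in probability for every $x$.

The likelihood ratio $\Lambda^\xi$ of the observed tree under $Q^\xi$ with respect to $P$ is the product of the transition density ratios over its edges. It is bounded uniformly in $k$ and $\xi$. Under $P$, the nodes of each date carry distinct states almost surely. For a fixed such tree and large $k$, these states lie in distinct cubes. Their labels are then independent and uniform, so $\mathbf E_\xi\prod_{\text{edges}}g_t=\Lambda$. Since the finitely many normalizing factors tend to one in probability, $\mathbf E_\xi\Lambda^\xi\to\Lambda$. Dominated convergence gives
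$$\mathbf E_\xi\mathbf E_{Q^\xi}\phi\to\mathbf E\{\Lambda\phi\}\qquad(k\to\infty)\tag{5.9}$$
for every $\mathbf P$-integrable function $\phi$ of the tree and the randomization. In particular $\mathbf E\Lambda=1$. The same argument applies to bounded functions that also depend on the labels of the nodes; the limit is then their expectation in the labelled chain.

Take an optimal stopping rule of the labelled chain and apply it to $(X_t,\xi_t(X_t))$. Its expected payoff $\Psi(\xi)$ under $Q^\xi$ is at most $V_0(Q^\xi)$. Applying the preceding convergence to trees consisting of one path and of two paths, we obtain $\mathbf E_\xi\Psi\to\tilde V$ and $\mathbf E_\xi\Psi^2\to\tilde V^2$. Hence $\Psi\to\tilde V$ in probability.

Under (2.2), for $y<\tilde V$,
$$\mathbf E_\xi\mathbf P_{Q^\xi}\{\hat V<y\}\le\gamma+\mathbf P_\xi\{\Psi<y\}.$$
Apply (5.9) and let $y\uparrow\tilde V$. Under (2.1), apply (5.9) to $\mathbf E_\xi\mathbf E_{Q^\xi}\hat V\ge\mathbf E_\xi\Psi$. $\square$

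We now construct labelled chains whose ordinary paths have exactly the law $P$.

Fix an integer $J\ge1$ and put $\delta=1/J$. For $1\le s<T$, let $\eta_s$ be the number
$$\frac{v_{s+1}(X_{s+1})-q_s(X_s)}{\sigma_s(X_s)+\delta}$$
rounded at random to a neighbouring point of $\delta\mathbb Z$, in such a way that the mean is preserved. Then $|\eta_s|\le J$. Since $\sigma_s\le1/2$,
$$\mathbf E\{\eta_s\mid\text{past}\}=0,\qquad \mathbf E\{\eta_s^2\mid\text{past}\}\le(1+2\delta)^{-2}+\delta^2/4\le1 .\tag{5.10}$$

Let $B_1,\dots,B_{T-1}$ be Borel sets. For $x\in B_t$, let $\pi_{t,x}$ be a law with mean zero and variance $b$, measurable in $x$. We require all these laws to be supported on one finite set $\mathcal A\subset[-\alpha,\alpha]$, where $\alpha JT\le1/4$.

Let $\varrho$ be the first date with $X_\varrho\in B_\varrho$. At that date draw $a\sim\pi_{\varrho,X_\varrho}$, and put $G_s=\sum_{\varrho\le i<s}\eta_i$. The label at date $s$ is a blank if $s<\varrho$, and $(a,G_s)$ otherwise. It lies in the finite set consisting of the blank and $\mathcal A\times(\delta\mathbb Z\cap[-sJ,sJ])$.

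Finally, change the law by the density $1+aG_T$, understood as $1$ if no $B_t$ is visited. The process $1+aG_s$ is a positive martingale and a function of the label. So the result is a labelled chain, in which each transition from a date $s\ge\varrho$ is multiplied by $(1+aG_{s+1})/(1+aG_s)$.

*The price.* Put
$$\Sigma'_t(x)=\mathbf E\Big\{\sum_{s=t}^{\tau_t-1}\frac{\sigma_s^2}{\sigma_s+\delta}\,\Big|\,X_t=x\Big\}.$$
Then $\Sigma_t-T\delta\le\Sigma_t'\le\Sigma_t\le T/2$, and hence
$$(\Sigma'_t)^2\,1_{\{\Sigma'_t\ge\delta\}}\ge\Sigma_t^2-2T^2\delta .\tag{5.11}$$
Because $a$ is centered given the path and the roundings, the change of law does not affect the law of $X$. So $\tau_0$ still earns $V_0$. On the other hand,
$$f_{\tau_t}-q_t=\sum_{s=t}^{\tau_t-1}(v_{s+1}-q_s).$$
By orthogonality of martingale differences, the conditional mean of $f_{\tau_t}$ in the labelled chain, given the past up to $\varrho=t$ and given $a$, equals $q_t+a\Sigma'_t$. A holder who sees $a$ can reverse the decision at date $\varrho$ whenever this is profitable. Therefore
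$$\tilde V-V_0\ge\sum_{t=1}^{T-1}\mathbf E\Big\{\int(\chi_ta\Sigma'_t-m_t)^+\pi_{t,X_t}(da);\ \varrho=t\le\tau_0\Big\}.\tag{5.12}$$

*The likelihood ratio.* Run the estimate under $P$. Give each edge $e$ starting at a date $s\ge1$ its own rounded variable $\eta_e$, with the rounding hidden from the estimate. Call a node an *origin* if it is the first node on its branch to lie in the set $B_t$ of its date. Write $\pi_o$ for the law attached to an origin $o$.

For an edge $e$ below an origin, let $G_e$ be the sum of the $\eta$'s from the origin to the starting node of $e$. Put
$$r_e(a)=\frac{1+a(G_e+\eta_e)}{1+aG_e},\qquad \Lambda'=\prod_{o}\int\prod_{e\text{ below }o}r_e(a)\,\pi_o(da).$$
Then $\Lambda$ is the average of $\Lambda'$ over the roundings, so Lemma 6 holds with $\Lambda'$ in place of $\Lambda$.

If $o$ lies on an ordinary path, the factors along that path telescope to $1+aG^o$, where $G^o$ is the sum of the $\eta$'s from $o$ to the end of the path. For other origins set $G^o=0$. In both cases $\pi'_o(da)=(1+aG^o)\pi_o(da)$ is a probability measure, and
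$$\Lambda'=\prod_o\int\prod_{\text{nested }e\text{ below }o}r_e(a)\,\pi'_o(da).\tag{5.13}$$

### 5.4 Proof of Theorem 2

*Step 1: choice of the labelled chain.* Fix $I>4c/\kappa$, and choose $J$ with $I(\kappa-2c_1T^3\delta)/4>c$. Put
$$b=\frac{2I}M,\qquad B_t=\Big\{\frac{\log M}{\sqrt M}<m_t\le\frac1{\log M},\ \Sigma'_t\ge\delta\Big\}.$$
On $B_t$ let $\lambda=\lceil2Mm_t/\Sigma'_t\rceil/M$. Define $\pi_{t,x}$ by
$$\chi_ta=\begin{cases}\lambda&\text{with probability } b/(b+\lambda^2),\\ -b/\lambda&\text{with probability }\lambda^2/(b+\lambda^2).\end{cases}$$
This law has mean zero and variance $b$, and for each $M$ only finitely many values occur. Uniformly on $B_t$, as $M\to\infty$,
$$\lambda\sim2m_t/\Sigma'_t,\qquad \lambda\to0,\qquad b/\lambda^2\to0 .$$
In particular we can take $\alpha\to0$.

*Step 2: the price increases.* The integral in (5.12) is at least
$$\frac{b\,m_t}{b+\lambda^2}=(1+o(1))\frac{b\,(\Sigma'_t)^2}{4m_t}.$$
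If $X_t\in B_t$ but $\varrho\ne t$, then $m_s\le1/\log M$ for some $s<t$. By (5.2), the expectation of $1/m_t$ over this event is $O(1)$. Now use (5.11), (5.1) and (5.2), where $\log(u_2/u_1)\sim\frac12\log M$. For large $M$ we obtain
$$\tilde V-V_0\ge\Big(\frac{I(\kappa-2c_1T^3\delta)}4+o(1)\Big)\frac{\log M}M>c\,\frac{\log M}M .\tag{5.14}$$

*Step 3: each nested step carries little information.* By (5.13) and Jensen's inequality,
$$\log\Lambda'\ge\sum_{\text{nested }e}H_e,\qquad H_e=\int\log r_e(a)\,\pi'_o(da),$$
where $o$ is the origin above $e$, and $H_e=0$ if there is none. Taylor expansion gives
$$\log r_e(a)=a\eta_e-a^2(\eta_eG_e+\eta_e^2/2)+O(|a|^3).$$
Since $\pi_o$ has mean zero and variance $b$, it follows that
$$H_e=b\,\eta_e(G^o-G_e)-\tfrac12b\,\eta_e^2+O(\alpha b),$$
with constants depending only on $J$ and $T$.

Condition on the randomization, the ordinary paths, the earlier nested steps and all their roundings. These determine the starting node of $e$, as well as $G^o$ and $G_e$. By (5.10), the conditional mean of $H_e$ is at least $-b/2-C\alpha b$. Moreover $|H_e|\le Cb$, so the martingale part of $\sum_eH_e$ has variance $O(Mb^2)=O(1/M)$. Hence, for every $I'>I$,
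$$\mathbf P\{\Lambda'<\exp(-I')\}\to0 .$$

*Step 4: conclusion.* By (5.14) and Lemma 6,
$$\mathbf P\Big\{\hat V_M\le V_0+c\frac{\log M}M\Big\}\le\exp(I')\,\mathbf E\{\Lambda';\hat V_M<\tilde V\}+o(1)\le\gamma\exp(I')+o(1).$$
Let $I$ and $I'$ decrease to $4c/\kappa$. $\square$

### 5.5 Proof of Theorem 3

*Step 1: the lower bound.* Choose $J$ with $2c_1T^3\delta<\kappa$. In Section 5.3, take $a=\pm M^{-1/2}$ with equal probabilities, and
$$B_t=\{m_t\le u,\ \Sigma'_t\ge\delta\},\qquad u=\tfrac12\delta M^{-1/2}.$$
The integral in (5.12) is at least $u/2$. By (5.11), (3.1) and (3.2),
$$\mathbf P\{\varrho\le\tau_0\}\ge\frac1T\sum_{t=1}^{T-1}\mathbf P\{X_t\in B_t,\ \tau_0\ge t\}\ge\frac{\kappa-2c_1T^3\delta+o(1)}{T^3}\,u .$$
So $\tilde V-V_0\ge c_2/M$ for some $c_2>0$ and all large $M$.

Before the first nested step, (5.13) equals one. A nested step $e$ either leaves it unchanged or multiplies it by $1+\eta_e\int a(1+aG_e)^{-1}\pi''(da)$, where the probability measure $\pi''$ is determined by the past. By (5.10) and $|aG_e|\le1/4$, this factor has conditional second moment at most $1+2/M$. Hence $\mathbf E(\Lambda')^2\le\exp(2)$.

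We may assume that the mean square error is finite. Lemma 6 and the Cauchy–Schwarz inequality then give
$$c_2/M\le\mathbf E\{\Lambda'(\hat V_M-V_0)\}\le\exp(1)\big(\mathbf E(\hat V_M-V_0)^2\big)^{1/2}.$$

*Step 2: an estimate attaining this order.* Let $M\ge T$ and take $N=M^2$ ordinary paths $(X_{i,t})_t$. For $1\le t<T$ put
$$w_{i,t}=\min\Big\{1,\frac1{M\hat m_t(X_{i,t})^2}\Big\}\in[1/M,1],\qquad \bar w=\frac1N\sum_{i,t}w_{i,t}.$$
Select one pair $(i,t)$ with probability $w_{i,t}/(N\bar w)$, and simulate $k=\lfloor M/T\rfloor$ sub-paths from $X_{i,t}$. Let $\bar Z$ be the average of $\hat\chi_t(f_{\hat\tau_t}-f_t)$ over these sub-paths. The estimate is
$$\bar V_{0,N}+\bar w\,\bar Z^+/w_{i,t}.$$
By Jensen's inequality and (5.3), the second term has expectation at least $\sum_t\mathbf EA_t^+\ge V_0-\bar V_0$. This holds for every process and every $\hat q$, so (2.1) is satisfied.

Suppose first that $\hat q=q$. Then $\bar V_{0,N}$ has mean $V_0$ and variance at most $M^{-2}$. At a selected state with $f_t=0$ we have $\bar Z\le0$. At any other state $\bar Z$ has mean $-m_t$, and integrating Hoeffding's tail bound shows that the conditional second moment of $\bar Z^+$ is at most
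$$\exp(-2km_t^2)/(2k)\le Cw_{i,t}^2/M .$$
By (3.1), $\mathbf E\bar w=O(M^{-1/2})$, and $\operatorname{Var}\bar w\le T^2/N$. The second term therefore has second moment at most $C\,\mathbf E\bar w^2/M=O(M^{-2})$.

Now fix $M$, and for the analysis generate $k$ sub-paths in advance at every pair $(i,t)$. The squared error, averaged over the selection, is a bounded function of the values of $\hat q$ at finitely many random states. Those of date $s$ have the law of $X_s$. This function is almost surely continuous at the true values, since $\mathbf P\{m_s=0\}=0$ and the rule never stops early where $f_s=0$. So the mean square error tends to its value for $\hat q=q$ when $\int|\hat q_s-q_s|^2d\mathbf P_{X_s}\to0$ in probability for all $s$. For each $M$, sufficiently accurate estimates thus increase it by at most $M^{-2}$. $\square$
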